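# The Price of the Markov Chain in Cascade Secrecy with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuff's inner and outer bounds for secrecy in a three-node cascade differ by one Markov chain. We study the cost of this chain when secrecy is measured by equivocation and the adversary has noncausal side information. The chain can be dropped if the key rate is increased by the conditional mutual information that measures its failure. A lower bound based on multiple descriptions shows that this scheme is optimal in two settings. The first is a finite-alphabet source of which the last node reproduces a function, at all rates. The second is a vector Gaussian source with noisy Gaussian side information and covariance distortion constraints, when the rate of the first link is above an explicit threshold. In a family of examples, the optimal key rate takes any prescribed position between Cuff's two bounds and can differ from both by unbounded factors.

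## I. Introduction

Cuff [1] extended the secrecy theory of [2] to a cascade of three nodes that share a key and communicate in public. His inner and outer bounds differ only in the Markov chain $U_1-U_2-V_2$. Here $U_1$ is the information conceded to the adversary, $V_2$ is the description delivered to the last node, and $U_2$ is the public part of $V_2$. The chain arises because secrecy and efficiency call for the layers of the code to be built in different orders, and [1] leaves open which should give way. That paper shows that its bounds meet for equivocation without side information. It also remarks that its design carries over to noncausal side information.

This work takes equivocation and noncausal side information together. We show that the chain can then be violated at a cost of $I(U_1;V_2|U_2)$ in key rate, and that in two settings no code does better:

- for finite alphabets, when the last node reproduces a function of the source (Theorem 3);
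- for vector Gaussian sources with noisy side information, when the first link has rate at least $R_0+L+I(X;W)$, where $R_0$ is the key rate, $L$ the leakage, $X$ the source and $W$ the side information (Theorem 4).

The general lossy problem and the Gaussian problem below this threshold remain open here. We also do not determine the region of the causal payoff game of [1].

With a single receiver the conflict between layers does not arise. Equivocation with side information is treated in [3], with a key in [4], [5], and for vector Gaussian sources without a key in [6]. Cascades with a public helper appear in [7], and keyed successive refinement under maximal leakage in [8].

Our converse regards the adversary's view and the last node's view as two descriptions of the source. It uses Ozarow's auxiliary observation [9], in the vector case in the form given by Wang and Viswanath [10]. The layers of our code are those of Zhang and Berger [11], and Theorem 3 parallels the deterministic case of Fu and Yeung [12]. Unlike in those problems, one description here belongs to an opponent, and the common layer must be optimized. The resulting Gaussian problem is a nonconvex minimax problem. We solve it with a fixed-point argument and a variant of the rotation method of Geng and Nair [13]. Lau, Nair and Yao [14] earlier used rotation to pass from local to global optimality.

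## II. Problem Statement

### A. Communication

The pairs $(X_t,W_t)$, $t\le n$, are i.i.d. All three nodes know a uniform key $K$ of rate $R_0$, independent of these pairs. Node 1 maps $(X^n,K)$ to a message $M_1$ of rate $R_1$. Node 2 maps $(M_1,K)$ to a reconstruction $Y_2^n$ and a message $M_2$ of rate $R_2$. Node 3 maps $(M_2,K)$ to $Y_3^n$. The maps may use private randomness.

Rates are nonnegative and logarithms are natural. Alphabets are finite except in Section VI.

### B. Adversary's Side Information

The adversary observes $M_1$, $M_2$ and the whole sequence $W^n$. The nodes do not observe $W^n$ directly.

### C. Performance

A code achieves $(R_0,R_1,R_2,L,D_2,D_3)$ if
$$\frac1n I(X^n;M_1,M_2|W^n)\le L,\qquad \frac1n\sum_t \mathbb E\,d_j(X_t,Y_{j,t})\le D_j\quad(j=2,3).$$
The equivocation is then at least $H(X|W)-L$. Let $\mathcal C$ be the closure of the set of achieved tuples.

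## III. Main Result

Call $\mathcal U=(U_1,U_2,V_1,V_2)$ *admissible* if

- $\mathcal U-X-W$ is a Markov chain;
- $U_2$ is a function of $U_1$ and also a function of $V_2$;
- $(U_1,V_2)$ is a function of $V_1$.

The reconstructions $Y_2$ and $Y_3$ are functions of $V_1$ and $V_2$, respectively. All of our bounds have the form
$$R_2\ge I(X;V_2),\qquad L\ge I(X;U_1|W),\qquad D_j\ge\mathbb E\,d_j(X,Y_j), \tag{1}$$
$$R_0+L\ \ge\ I(X;U_1|W)+I(X;V_1|U_1)+\Gamma, \tag{2}$$
for some penalty $\Gamma$.

### A. Outer Bound

An *auxiliary observation* $S$ is the output of a channel with input $X$, conditionally independent of $(W,\mathcal U)$ given $X$.

**Theorem 1.** *Fix any channel $P_{S|X}$. For each tuple achieved by a code, there is an admissible $\mathcal U$ satisfying (1), (2) with*
$$\Gamma=\Gamma_S:=I(S;V_2|U_2)-I(S;V_1|U_1),$$
*and $R_1\ge I(X;V_1|S)+I(S;Y_2,Y_3)$.*

### B. Inner Bound

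**Theorem 2.** *A tuple is in $\mathcal C$ if some finite-valued admissible $\mathcal U$ satisfies $R_1\ge I(X;V_1)$, (1), and (2) with*
$$\Gamma=I(U_1;V_2|U_2).$$

### C. Reproducing a Function

**Theorem 3.** *Let $Y$ be a function of $X$, let $d_3$ be the Hamming distortion with respect to $Y$, and let $D_3=0$. The measure $d_2$ and the channel $P_{W|X}$ are arbitrary. A tuple is in $\mathcal C$ if and only if*
$$\begin{aligned}
R_1&\ge I(X;U_1,Y,Y_2), & R_2&\ge I(X;U_2,Y),\\
L&\ge I(X;U_1|W), & D_2&\ge \mathbb E\,d_2(X,Y_2),
\end{aligned}$$
$$R_0+L\ge I(X;U_1|W)+H(Y|U_2)+I(X;Y_2|U_1,Y)$$
*for some $(U_1,Y_2)-X-W$ and some function $U_2$ of $U_1$. It suffices that $U_1$ take $(|\mathcal X|+5)^2$ values.*

### D. Interpretation and Gap

To compare with [1], evaluate its regions with the source disclosed and with the payoff $\pi(x,z)=-\mathbb E[\log z(x|W)\mid X=x]$, where the adversary's action $z$ is a conditional distribution. The payoff expression becomes $H(X|U_1,W)$. Both regions then read (1), $R_1\ge I(X;V_1)$ and $R_0\ge I(X;V_1|U_1)$. The inner region also requires $I(U_1;V_2|U_2)=0$. We call the closures of these regions *Cuff's bounds*.

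Time sharing with the choice $(U_1,U_2)=(V_1,V_2)$ turns the key constraint into (2) with $\Gamma=0$. So Cuff's outer bound is Theorem 1 with constant $S$, and his inner bound is the part of Theorem 2 where the penalty vanishes.

The penalty has a direct meaning. The last node's description is a function of $(M_2,K)$. Whatever $M_1$ reveals about that description, beyond $M_2$, is information about the key. That part of the key no longer protects the source.

## IV. Proofs

### A. Outer Bound

With $\Gamma=\Gamma_S$, the right side of (2) equals
$$J_S=I(X;V_1|S)+I(S;V_2|U_2)+I(S;U_1)-I(W;U_1). \tag{3}$$
Ozarow's inequality takes the form
$$I(U_1;V_2|U_2)\ge\Gamma_S. \tag{4}$$
It holds because $I(S;V_2|U_2)\le I(U_1;V_2|U_2)+I(S;V_2|U_1)$ and $V_2$ is a function of $V_1$.

The next lemma holds for arbitrary alphabets.

**Lemma 1.** *Let $(X_i,W_i,S_i)$, $i\le m$, be independent copies of $(X,W,S)$. Let $\mathcal U$ be admissible for the whole block, with $I(X^m;V_1)<\infty$. Form $\mathcal U_i$ by adjoining $S^{i-1}$ to $U_2$ and $V_2$, and adjoining $(S^{i-1},W_{i+1}^m)$ to $U_1$ and $V_1$. Then $\mathcal U_i$ is admissible for $X_i$. Each of*
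$$I(X;V_2),\quad I(X;U_1|W),\quad I(X;V_1|W),\quad I(X;V_1|S),\quad J_S,$$
*evaluated on the block, is at least the sum over $i$ of its values on $\mathcal U_i$.*

*Proof.* Admissibility follows from memorylessness. Since $S^{i-1}$ is a noisy version of $X^{i-1}$,
$$I(X^m;V_2)=\sum_i I(X_i;V_2,X^{i-1})\ge\sum_i I(X_i;V_{2,i}),$$
$$I(X^m;U_1|W^m)=\sum_i I(X_i;U_1,X^{i-1},W^{i-1},W_{i+1}^m|W_i)\ge\sum_i I(X_i;U_{1,i}|W_i).$$
The second line also applies to $V_1$. Reversing time and exchanging $S$ with $W$ gives the claim for $I(X;V_1|S)$.

The remaining terms of (3) split exactly. The chain rule gives
$$I(S^m;V_2|U_2)=\sum_i I(S_i;V_{2,i}|U_{2,i}).$$
Telescoping $I(S^i,W_{i+1}^m;U_1)$ over $i$, as in Csiszár's sum identity, gives
$$I(S^m;U_1)-I(W^m;U_1)=\sum_i\big[I(S_i;U_{1,i})-I(W_i;U_{1,i})\big].\qquad\blacksquare$$

Given a code, define its *block quadruple* by
$$U_2=M_2,\quad V_2=(M_2,K),\quad U_1=(M_1,M_2),\quad V_1=(M_1,M_2,K).$$
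Replacing $Y_2^n$ and $Y_3^n$ by the Bayes estimates from $V_1$ and $V_2$ does not increase the distortions or change the leakage. We assume this has been done. The key satisfies
$$nR_0\ge I(K;M_1,X^n|M_2)=I(U_1;V_2|U_2)+I(X^n;V_1|U_1).$$
We now use (4), the independence of $K$ and $X^n$, and the chain $X^n-(M_1,K)-M_2$ to obtain
$$I(X^n;V_1)\le nR_1,\quad I(X^n;V_2)\le nR_2,\quad I(X^n;U_1|W^n)\le nL,\quad J_S\le n(R_0+L). \tag{5}$$

Apply Lemma 1 with $m=n$, and adjoin a uniform time index to all four variables. This gives (1) and (2). The bound on $R_1$ follows from the same lemma and
$$I(X^n;V_1)=I(X^n;V_1|S^n)+I(S^n;V_1)\ge I(X^n;V_1|S^n)+\sum_t I(S_t;Y_{2,t},Y_{3,t}).$$
This proves Theorem 1. ∎

### B. Inner Bound

We use random binning in the manner of [15]. Let $(A_t,B_t)$ be i.i.d. with $A$ finite-valued, and hash $A^n$ by a uniformly random function of rate $r$. Two standard facts hold on average over the function, for any alphabet of $B$.

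1. If $r>H(A|B)$, the hash and $B^n$ determine $A^n$ with vanishing error probability (Slepian–Wolf).
2. If $r<H(A|B)$, the hash is uniform and independent of $B^n$, up to $o(1)$ in total variation (leftover hash lemma).

Start from the *ideal law*, under which $(X,W,\mathcal U)^n$ is i.i.d. Apply independent hash functions as follows:
$$\begin{array}{c|cl|cl}
\text{input}&\text{seed}&\text{nominal rate}&\text{message}&\text{nominal rate}\\ \hline
U_2^n&F_a&H(U_2|X)&M_a&I(X;U_2)\\
V_2^n&F_b&H(V_2|X,U_1)&M_b&I(X;V_2|U_2)\\
V_2^n&K'&I(U_1;V_2|X,U_2)&&\\
U_1^n&F_c&H(U_1|X,V_2)&M_c&I(X;U_1|V_2)\\
V_1^n&F_d&H(V_1|X,U_1,V_2)&M_d&I(X;V_1|U_1,V_2)
\end{array}$$
Each seed has rate $[\text{nominal}-\epsilon]_+$, and each message has rate $\text{nominal}+3\epsilon$. Write $F=(F_a,F_b,F_c,F_d)$. We can fix hash functions with the following properties.

- By fact 1, the sequences $U_2^n,V_2^n,U_1^n,V_1^n$ can be decoded in this order, each from its own hashes and the earlier sequences.
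- By fact 2, applied to these sequences in turn, $(F,K')$ is nearly uniform and independent of $(X^n,W^n)$.
- By fact 2, $(F_b,F_d)$ is nearly uniform and independent of $(X^n,W^n,U_1^n)$.

In the actual system, $F$ is uniform public randomness and $K'$ is part of the key. Node 1 samples $\mathcal U^n$ from its ideal conditional law given $(X^n,F,K')$. By the second property, the resulting law is within $o(1)$ of the ideal law.

With further key bits as one-time pads, the messages are
$$M_2=(M_a,\ M_b\oplus K_b),\qquad M_1=(M_2,\ M_c,\ M_d\oplus K_d).$$
Up to $O(\epsilon)$, their rates are $I(X;V_2)$ and $I(X;V_1)$. Node 3 decodes $V_2^n$ and Node 2 decodes $V_1^n$, so the distortions are met asymptotically. The key rate is, up to $O(\epsilon)$,
$$k:=I(X,U_1;V_2|U_2)+I(X;V_1|U_1,V_2)=I(U_1;V_2|U_2)+I(X;V_1|U_1).$$

Under the ideal law, the padded messages are independent of the source, side information and auxiliary sequences. The rest of $(F,M_1)$ is a function of $(U_1^n,F_b,F_d)$. Hence
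$$I(X^n;F,M_1|W^n)\le nI(X;U_1|W)+o(n).$$
The same bound holds in the actual system. Indeed, $(F,M_1)$ takes $e^{O(n)}$ values, so its conditional entropies change by $o(n)$ when the law changes by $o(1)$. To remove the public randomness, concatenate one block for each value of $F$.

We have achieved key rate $k$ with leakage $\ell=I(X;U_1|W)$. The choice $(U_1,U_2)=(V_1,V_2)$ achieves key rate zero with the same message rates and distortions. Its leakage is $I(X;V_1|W)\le\ell+k$. Time sharing gives all pairs with $L\ge \ell$ and $R_0+L\ge\ell+k$, which proves Theorem 2. ∎

### C. Proof of Theorem 3

For achievability, take $V_2=(U_2,Y)$ and $V_1=(U_1,Y,Y_2)$ in Theorem 2.

For the converse, take $S=Y$ in Theorem 1. Fano's inequality gives $H(Y|Y_3)\le\delta$, where $\delta\to0$ as $D_3\to0$. Therefore
$$R_1\ge I(X;V_1,Y)-\delta,\qquad R_2\ge I(X;V_2,Y)-\delta,\qquad I(Y;V_2|U_2)\ge H(Y|U_2)-\delta.$$
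In (3), the other terms satisfy
$$I(X;V_1|Y)+I(Y;U_1)-I(W;U_1)\ge I(X;U_1|W)+I(X;Y_2|U_1,Y).$$
Thus the stated inequalities hold to within $\delta$.

Apply Carathéodory's theorem first to $U_2$, and then to $U_1$ given each value of $U_2$. At each step, preserve the law of $X$ (conditional on $U_2$ in the second step) and the five right-hand sides. This gives the cardinality bound. The region is therefore closed, and we may let $\delta\to0$. ∎

## V. Example

Let $W$ be uniform on $\{1,\dots,q\}$, $q\ge2$. Let $Y$ equal $W$ with probability $p\in(0,1)$ and an erasure symbol $*$ otherwise. The source is $X=(W,Y)$. Node 2 reproduces $X$ and Node 3 reproduces $Y$, at the minimal rates $R_1=H(X)$ and $R_2=H(Y)$. We require $L=0$.

With $h$ the binary entropy function, the least key rates are:

| Cuff's outer bound | Optimum | Cuff's inner bound |
|:-:|:-:|:-:|
| $h(p)$ | $h(p)+p\log q$ | $h(p)+\log q$ |

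The optimum lies a fraction $p$ of the way from one bound to the other. With $p=(\log q)^{-1/2}$ and $q\to\infty$, both ratios between adjacent entries tend to infinity.

### A. Justification

The three entries equal $H(X|W)$, $H(Y)$ and $H(X)$. We use two observations about a variable $U$ and its posterior $Q=P_{X|U=u}$.

(a) Suppose $I(X;U|W)=I(X;U|Y)=0$. Then $Q/P_X$ is a function of $w$ and also a function of $y$. Every pair $(w,*)$ has positive probability, so $Q=P_X$.

(b) Suppose $I(X;U|W)=I(Y;U)=0$. Then $pQ(W=w)=Q(Y=w)=p/q$, so again $Q=P_X$.

In both cases $I(X;U)=0$. Each information above is the mean of a continuous nonnegative function of $Q$ on a compact simplex. So if the two informations in (a), or in (b), tend to zero along a sequence, then so does $I(X;U)$.

*Outer bound.* The constraints give $R_0+L\ge I(X;V_1|W)$, which tends to $H(X|W)$. The choice $U_1=W$, $V_1=X$, $V_2=Y$ attains this value.

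*Optimum.* In Theorem 3, the constraint on $R_2$ forces $I(X;U_2|Y)=0$, and $L=0$ forces $I(X;U_2|W)=0$. By (a), $U_2$ is independent of $X$, so $R_0\ge H(Y)$. Equality holds with $U_1=W$ and constant $U_2$.

*Inner bound.* Along any sequence of points approaching the requirements, $H(Y|V_2)$, $I(X;U_2|Y)$ and $I(X;U_1|W)$ tend to zero. By (a), $I(X;U_2)\to0$. The Markov chain gives
$$I(Y;U_1)\le I(Y;U_2)+H(Y|V_2)\to0.$$
By (b), $I(X;U_1)\to0$, so $I(X;V_1|U_1)\to H(X)$. Constant $U_1$ and $U_2$ attain this value.

## VI. Gaussian Sources

Let $X\sim\mathcal N(0,\mathbf I)$ in any finite dimension. For $0\preceq T\preceq\mathbf I$, a *$T$-observation* of $X$ is $T^{1/2}X+(\mathbf I-T)^{1/2}N$, with $N$ independent standard noise. Let $W$ be a $G$-observation, with $G\prec\mathbf I$. Any jointly Gaussian pair with nonsingular $\operatorname{Cov}(X|W)$ reduces to this form, by whitening and passing to a sufficient statistic.

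The distortion constraints are now matrix inequalities:
$$\frac1n\sum_t\mathbb E\,(X_t-Y_{j,t})(X_t-Y_{j,t})^{\mathsf T}\preceq D_j.$$

### A. Optimal Region

Define
$$\iota_T(a)=-\tfrac12\log\det(\mathbf I-Ta),\qquad \iota=\iota_{\mathbf I}.$$
If $U$ is jointly Gaussian with $X$ and $\mathbb E[X|U]$ has covariance $a$, then $\iota_T(a)$ is the mutual information between $U$ and a $T$-observation.

Let $\mathcal P$ be the convex set of quadruples $x=(c,a,b,v)$ of symmetric matrices with
$$0\preceq c\preceq a\preceq v\prec\mathbf I,\qquad c\preceq b\preceq v.$$
These stand for the covariances of the estimates of $X$ from $U_2,V_2,U_1,V_1$, in that order. Put
$$\gamma_T(x)=\iota_T(a)+\iota_T(b)-\iota_T(c)-\iota_T(v).$$

**Theorem 4.** *If a tuple is in $\mathcal C$, then some $x\in\mathcal P$ satisfies*
$$\begin{gathered}
R_2\ge\iota(a),\qquad L\ge\iota(b)-\iota_G(b),\qquad D_2\succeq\mathbf I-v,\qquad D_3\succeq\mathbf I-a,\\
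R_0+L\ge\iota(v)-\iota_G(b)+\max_{0\preceq T\preceq \mathbf I}\gamma_T(x).
\end{gathered}\tag{6}$$
*Conversely, if (6) holds for some $x\in\mathcal P$ and $R_1\ge R_0+L+I(X;W)$, then the tuple is in $\mathcal C$.*

The proof uses two lemmas. The first turns a stationary $T$ into a coding distribution. The second shows that a stationary $x$ bounds the performance of every code.

### B. Gaussian Descriptions

Call $T$ *stationary for $x$* if $\langle\nabla_T\gamma_T(x),T'-T\rangle\le0$ for all $0\preceq T'\preceq\mathbf I$. Every maximizer is stationary. The following construction adapts the matching condition of [10] to include a common layer.

**Lemma 2.** *Let $T$ be stationary for $x\in\mathcal P$. There is a jointly Gaussian admissible quadruple with estimate covariances $(c,a,b,v')$, where $v\preceq v'\prec\mathbf I$, such that*
$$I(X;V_1)+I(U_1;V_2|U_2)=\iota(v)+\gamma_T(x). \tag{7}$$
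*Moreover, $T$ maximizes $\gamma_T(x)$.*

*Proof.* For $0\preceq a\prec\mathbf I$, let $\theta(a)=(\mathbf I-aT)^{-1}a=2\nabla_T\iota_T(a)$. With $\theta=\theta(a)$, direct algebra gives
$$a=(\mathbf I+\theta T)^{-1}\theta,\qquad \iota_T(a)=\tfrac12\log\det(\mathbf I+\theta T),$$
$$\iota(a)-\iota_T(a)=-\tfrac12\log\det\big(\mathbf I-\theta(\mathbf I-T)\big). \tag{8}$$
For invertible $a$ we have $\theta^{-1}=a^{-1}-T\succ\mathbf I-T$. Hence the map $\theta(\cdot)$, its inverse and $\iota-\iota_T$ are all increasing, and $(\mathbf I-T)\theta(\mathbf I-T)\preceq\mathbf I-T$. These facts extend to singular $a$ by continuity.

Split
$$\Xi=\theta(a)+\theta(b)-\theta(c)-\theta(v)$$
into positive and negative parts, $\Xi=\Xi_+-\Xi_-$. Stationarity says that $T$ maximizes $\operatorname{tr}\Xi T'$ over $0\preceq T'\preceq\mathbf I$. Therefore
$$(\mathbf I-T)\Xi_+=0,\qquad T\Xi_-=0. \tag{9}$$
Define the positive semidefinite matrices
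$$\theta_0=\theta(c),\quad\theta_1=\theta(b)-\theta(c),\quad\theta_2=\theta(a)-\theta(c),\quad\theta_3=\Xi_-.$$
Their sum is $\Theta=\theta(v)+\Xi_+$.

Take independent centered Gaussian vectors $Z$, $\xi_j$ and $\zeta$, with covariances $T$, $\theta_j$ and $(\mathbf I-T)-(\mathbf I-T)\Theta(\mathbf I-T)$. The last matrix is positive semidefinite because, by (9), $\Theta$ may be replaced in it by $\theta(v)$. Set
$$X=Z+(\mathbf I-T)\sum_j\xi_j+\zeta,\qquad O_j=\theta_jZ+\xi_j.$$
Then $X$ is standard normal, $\operatorname{Cov}(X,O_j)=\theta_j$, and the $O_j$ are independent given $Z$.

For an index set $A$, write $O_A=(O_j)_{j\in A}$ and $\theta_A=\sum_{j\in A}\theta_j$. Checking orthogonality to each $O_j$, $j\in A$, shows that
$$\mathbb E[X|O_A]=(\mathbf I+\theta_AT)^{-1}\sum_{j\in A}O_j.$$
This estimate has covariance $(\mathbf I+\theta_AT)^{-1}\theta_A$. Also $I(Z;O_A)=\frac12\log\det(\mathbf I+\theta_AT)$.

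Choose
$$U_2=O_0,\quad U_1=(O_0,O_1),\quad V_2=(O_0,O_2),\quad V_1=(O_0,O_1,O_2,O_3).$$
The estimate covariances are $x'=(c,a,b,v')$, with $v'=(\mathbf I+\Theta T)^{-1}\Theta\succeq v$. By (8) and (9),
$$\iota(v')-\iota_T(v')=\iota(v)-\iota_T(v)<\infty,$$
so $v'\prec\mathbf I$. Conditional independence given $Z$ yields
$$I(U_1;V_2|U_2)=I(Z;U_1)+I(Z;V_2)-I(Z;U_2)-I(Z;O_0,O_1,O_2).$$
Since $\theta_3T=0$, the last term equals $\iota_T(v')$. The right side is therefore $\gamma_T(x')$, and (7) follows.

Finally, apply (4) with $S$ a $T'$-observation. The left side of (7) is at least $\iota(v')+\gamma_{T'}(x')$. This is at least $\iota(v)+\gamma_{T'}(x)$, because $\iota-\iota_{T'}$ is increasing. Thus $\gamma_T(x)\ge\gamma_{T'}(x)$. ∎

### C. Stationary Points Bound Every Code

Fix a code of block length $n$ and a tuple that it achieves. Record the violations of (6), at a given $T$, by
$$\begin{gathered}
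e_1=\iota(a)-R_2,\qquad e_2=\iota(b)-\iota_G(b)-L,\\
e_3=\iota(v)-\iota_G(b)+\gamma_T(x)-R_0-L,\\
e_4=\mathbf I-v-D_2,\qquad e_5=\mathbf I-a-D_3.
\end{gathered}$$
Let $\Omega$ be the set of weights $\omega=(\omega_1,\dots,\omega_5)$, consisting of three nonnegative numbers and two positive semidefinite matrices, with total trace at most one. For $\eta>0$, put
$$f(x)=\langle\omega,e\rangle+\eta\,[\iota(v)-\iota_G(v)].$$

**Lemma 3.** *Fix $\omega\in\Omega$ and $0\preceq T\prec\mathbf I$. If $x\in\mathcal P$ satisfies $\langle\nabla f(x),x'-x\rangle\ge0$ for all $x'\in\mathcal P$, then $f(x)\le\eta R_1$.*

*Proof.* Let $S$ be a $T$-observation. For any admissible quadruple on $n$ letters, define $\Phi$ as we defined $f$, with two replacements. Each $\iota$-term becomes the corresponding mutual information per letter. The matrices $\mathbf I-v$ and $\mathbf I-a$ become the time-averaged error covariances given $V_1$ and $V_2$.

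Up to a constant, $\Phi$ is a nonnegative combination of $I(X;V_2)$, $I(X;U_1|W)$, $J_S$, $I(X;V_1|W)$ and the two error covariances. By (5), the code's block quadruple has $\Phi\le\eta R_1$.

There is also a Gaussian quadruple with estimate covariances exactly $x$. To construct it, write $X=U_2+\Delta+N'$ with independent Gaussian terms of covariances $c$, $v-c$ and $\mathbf I-v$. Split $\Delta$ into two independent Gaussian parts, one of which, $\Delta_a$, has covariance $a-c$. Conditionally independently given $\Delta$, split it again to get $\Delta_b$ with covariance $b-c$. Take
$$V_2=(U_2,\Delta_a),\quad U_1=(U_2,\Delta_b),\quad V_1=(U_2,\Delta_a,\Delta_b,\Delta).$$
On $n$ independent letters this quadruple has $\Phi=f(x)$.

*Step 1: rotation.* Take $m$ independent source blocks $X^{[1]},\dots,X^{[m]}$, each of length $n$. Give the first the code's quadruple and the others the Gaussian quadruple. Let $\mathcal U$ be the product of these quadruples.

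Choose an orthogonal $m\times m$ matrix $H$ whose first column has all entries $m^{-1/2}$. Put $\tilde X_i=\sum_kH_{ik}X^{[k]}$, and rotate $W$ and $S$ in the same way. The rotated blocks are again independent, with the original law.

Rotation preserves the informations of $\mathcal U$ and the sum over blocks of the error covariances. Further conditioning can only reduce the latter. Lemma 1, applied to the rotated blocks, therefore gives
$$\eta R_1+(m-1)f(x)\ \ge\ \sum_{i=1}^m\Phi(\mathcal U_i). \tag{10}$$
We show next that each $\mathcal U_i$ is nearly Gaussian. All $O(\cdot)$ terms refer to $m\to\infty$ and are uniform in $i$.

*Step 2: the conditional law.* Let $F$ be one of the four members of $\mathcal U_i$. It consists of the corresponding member of $\mathcal U$ and, for each $j\ne i$, one of $\tilde S_j$, $\tilde W_j$ or nothing. Let $\Sigma_*\succ0$ be the error covariance of the corresponding Gaussian member.

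Condition first on $X^{[1]}$ and on the member of $\mathcal U$. Subtract from each $\tilde X_j$ the rotated estimates of blocks $2,\dots,m$. Letter by letter, what remains has the law of $m$ independent $\mathcal N(0,\Sigma_*)$ vectors conditioned to have sum $\sqrt m\,X^{[1]}_t$.

In this representation we may condition on the observations before conditioning on the sum. They change the covariance of the $j$th vector to
$$\Sigma_j=(\Sigma_*^{-1}+Q_j)^{-1},\qquad Q_j\in\{0,\ T(\mathbf I-T)^{-1},\ G(\mathbf I-G)^{-1}\},$$
with $Q_i=0$. Since $T,G\prec\mathbf I$, the sum $\Sigma=\sum_j\Sigma_j$ satisfies $\Sigma^{-1}=O(1/m)$.

Conditioning on the sum now shows that, given $(X^{[1]},F)$, the letters of $\tilde X_i$ are independent Gaussian vectors. Each has covariance $\Sigma_*-\Sigma_*\Sigma^{-1}\Sigma_*$, and its mean is $\sqrt m\,\Sigma_*\Sigma^{-1}X^{[1]}_t$ plus a function of $F$. Hence
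$$\tilde X_i-\mathbb E[\tilde X_i|F]=\xi+\nu,\qquad \xi_t=\sqrt m\,\Sigma_*\Sigma^{-1}\big(X^{[1]}_t-\mathbb E[X^{[1]}_t|F]\big). \tag{11}$$
Here $\nu$ is Gaussian and independent of $(\xi,F)$, with per-letter covariance $\Sigma_*+O(1/m)$. Since $X^{[1]}$ is Gaussian, $\mathbb E|\xi|^p=O(m^{-p/2})$ for every $p\ge1$.

Let $x_i$ collect the time-averaged estimate covariances of the four members of $\mathcal U_i$. By (11), $x_i=x+O(1/m)$. The nesting of the members gives $x_i\in\mathcal P$ for large $m$.

*Step 3: the informations.* For any mean-zero vector $\beta$ and independent standard normal $N$,
$$\Big|I(\beta;\beta+N)-\tfrac12\mathbb E|\beta|^2\Big|\le2\,\mathbb E\big(|\beta|^3+|\beta|^6\big). \tag{12}$$
The upper estimate $I(\beta;\beta+N)\le\frac12\mathbb E|\beta|^2$ is the Gaussian maximum-entropy bound.

For the lower estimate, let $u$ be the inner product of the channel's input and output, and let $g=1+u+u^2/2>0$. Gibbs' inequality gives
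$$I(\beta;\beta+N)\ge\mathbb E\log g-(\mathbb E'g-1),$$
where $\mathbb E'$ uses the product of the marginals. Now (12) follows from $\log g\ge u-|u|^3/6$ and
$$\mathbb Eu=\mathbb E|\beta|^2,\quad \mathbb E'u=0,\quad \mathbb E'u^2\le\mathbb E|\beta|^2+\mathbb E|\beta|^4,\quad \mathbb E|u|^3\le4\mathbb E|\beta|^6+7\mathbb E|\beta|^3.$$

By (11), each of $\tilde X_i$, $\tilde S_i$ and $\tilde W_i$ is a function of $F$, plus a bounded linear image of $\xi$, plus independent Gaussian noise. The noise covariance is bounded above and away from zero. Whiten the noise and apply (12) conditionally on $F$.

To first order in the covariance of $\xi$, the resulting conditional entropy is the Gaussian log-determinant of the time-averaged error covariance. The error from (12) is $O(m^{-3/2})$, and the error from linearizing the log-determinant is $O(m^{-2})$. So every information in $\Phi(\mathcal U_i)$ equals its $\iota$-term at $x_i$, up to $O(m^{-3/2})$. Therefore
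$$\Phi(\mathcal U_i)=f(x_i)+O(m^{-3/2})\ge f(x)-O(m^{-3/2}).$$
The inequality uses Taylor's theorem, $x_i=x+O(1/m)$ and the hypothesis on $\nabla f(x)$.

Substituting in (10) gives $f(x)\le\eta R_1+O(m^{-1/2})$. Let $m\to\infty$. ∎

### D. Proof of Theorem 4

*Achievability.* Take $x$ satisfying (6) and a maximizing $T$. The quadruple from Lemma 2 satisfies (1), and (2) with $\Gamma=I(U_1;V_2|U_2)$. It also has
$$I(X;V_1)\le R_0+L+I(W;U_1)\le R_1.$$

Quantize the $O_j$ by refining finite partitions that generate the Borel sets. Each information in Theorem 2 is a difference of finite unconditional mutual informations, so it converges. The error covariances converge by the martingale convergence theorem.

The proof of Theorem 2 applies to the quantized variables. It uses finiteness of the source alphabet only to transfer distortion from the ideal law to the actual one. Here the reconstructions are bounded and $X$ has finite fourth moments, so the Cauchy–Schwarz inequality makes that transfer.

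*Converse.* The set of tuples satisfying (6) is closed. Indeed, $\gamma_0=0$ gives $\iota(v)\le R_0+L+I(X;W)$, which confines $x$ to a compact subset of $\mathcal P$. It therefore suffices to treat a tuple achieved by a code.

Fix $\eta,\epsilon\in(0,1)$ and a small $\delta>0$, to be specified below. Consider the compact convex set of triples $(x,T,\omega)$ with
$$x\in\mathcal P,\quad v\preceq(1-\delta)\mathbf I,\quad 0\preceq T\preceq(1-\epsilon)\mathbf I,\quad \omega\in\Omega.$$
Map a triple to the Euclidean projection of $(x-\nabla f,\ T+\nabla_T\gamma_T,\ \omega+e)$ onto this set. By Brouwer's theorem there is a fixed point. Within the respective ranges, it has three properties:

- $\langle\nabla f(x),x'-x\rangle\ge0$ for all $x'$;
- $\langle\nabla_T\gamma_T(x),T'-T\rangle\le0$ for all $T'$;
- $\omega$ maximizes $\langle\omega,e\rangle$.

We check that the restriction on $v$ is inactive. Let
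$$\tau_T(a)=\frac{d}{ds}\iota_T(sa)\Big|_{s=1}=\tfrac12\operatorname{tr}\big[(\mathbf I-Ta)^{-1}Ta\big].$$
This is nonnegative and increasing in both $T$ and $a$. The derivatives of $e_1$ and $e_2$ in the direction $x$ are thus nonnegative. That of $e_3$ is
$$[\tau_{\mathbf I}(v)-\tau_T(v)]+[\tau_T(a)-\tau_T(c)]+\tau_T(b)-\tau_G(b)\ \ge\ -\tau_G(\mathbf I).$$
The matrix terms together contribute at least $-1$. Taking $x'=0$ in the first property gives
$$0\ge\langle\nabla f(x),x\rangle\ge\eta\,\tau_{\mathbf I}(v)-(1+\eta)\tau_G(\mathbf I)-1.$$
This bounds $v$ away from $\mathbf I$ in terms of $\eta$ and $G$ alone. Choose $\delta$ so that it forces $v\preceq(1-2\delta)\mathbf I$. By convexity, the first property then holds for all $x'\in\mathcal P$.

Lemma 3 now gives $\langle\omega,e\rangle\le f(x)\le\eta R_1$. By the third property, $e_1,e_2,e_3$ and all eigenvalues of $e_4,e_5$ are at most $\eta R_1$.

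Let $\epsilon\to0$ along a subsequence on which $(x,T)$ converges. The limit $x$ lies in $\mathcal P$, because $\delta$ does not depend on $\epsilon$. The limit $T$ is stationary for $x$, so by Lemma 2 it maximizes $\gamma_T(x)$. Thus (6) holds with slack $\eta R_1$. Letting $\eta\to0$ completes the proof. ∎

### E. The Penalty Does Not Vanish

In two dimensions, let $u$ and $w$ be unit vectors at an angle $\phi\in(0,\pi/2)$. For $\alpha,g\in(0,1)$, put $r=-\frac12\log(1-\alpha)$ and
$$G=g\,ww^{\mathsf T},\qquad D_2=(1-\alpha)\mathbf I,\qquad D_3=\mathbf I-\alpha uu^{\mathsf T},\qquad R_2=r.$$
Cuff's outer bound, evaluated at $x=(0,\alpha uu^{\mathsf T},\alpha ww^{\mathsf T},\alpha\mathbf I)$, allows
$$R_0=r,\qquad L=\tfrac12\log\frac{1-g\alpha}{1-\alpha}.$$
This leakage vanishes as $g\to1$.

In (6), the constraints force $a=\alpha uu^{\mathsf T}$, so $c$ is a multiple of $uu^{\mathsf T}$. Take $T=ww^{\mathsf T}\succeq G$. Convexity gives $\iota_T(c)\le\iota(c)\cos^2\phi$, and monotonicity gives $\iota(c)-\iota_T(c)\le L$. Hence $\iota_T(c)\le L\cot^2\phi$. Since also $\iota_T(b)\ge\iota_G(b)$ and $\iota(v)-\iota_T(v)\ge r$, every code satisfies
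$$R_0\ \ge\ r+\frac12\log\frac1{1-\alpha\cos^2\phi}-\frac{L}{\sin^2\phi}.$$
Let $g\to1$, and then take $\alpha$ near one and $\phi$ near zero. The optimal key rate exceeds Cuff's outer bound by an arbitrarily large amount, whatever the rate of the first link.
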